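# A short proof of asymptotic normality for an integrated estimator of the conditional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index of a heavy-tailed response given a random covariate can be estimated by a weighted integral of local empirical log-quantiles. For independent and identically distributed data, this estimator is known to be asymptotically normal at a fixed covariate value, under a second-order condition, rate conditions, and a bound on the local oscillation of the conditional quantiles. We give a short proof in which the estimator is reduced to a weighted sum of independent exponential variables and a bias term. The rescaled bias converges almost surely, by dominated convergence. The proof needs neither an expansion of the log-spacings nor a Gaussian process approximation, and it requires of the weights only the condition already used for consistency.

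**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Conditional tail index, random covariate, Rényi representation, asymptotic normality.

## 1 Introduction

The frequency of very large insurance claims or rainfall amounts is often modelled by a survival function that is regularly varying with index $-1/\gamma$. Extrapolating beyond the data then requires an estimate of the tail index $\gamma>0$. The best known estimator is due to Hill [13], and weighted versions go back to Csörgő et al. [5]. A general account is given by de Haan and Ferreira [12].

When a covariate is recorded with the response, the tail index may depend on it. Gardes and Girard [9] studied weighted moving window estimators for nonrandom covariates. Random covariates were considered by Daouia et al. [6] and Stupfler [16], among others. We are concerned with the integrated log-quantile estimator of Gardes and Stupfler [10], whose main result, Theorem 2 there, is its asymptotic normality. Related estimators appear in [11].

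The proofs we know of for general weights rely on one of two approximation theorems. The first is a Gaussian approximation of the quantile process, used without covariates in [5] and by Drees [7]. The second is the expansion of the log-spacings due to Beirlant et al. [1], on which both [9] and [10] rest. Controlling its remainders requires an additional domination condition on the weights. More direct arguments exist for the Hill estimator, for which the ordering of the exceedances is irrelevant; see [12, Section 3.2] and Bobbia et al. [3].

Our purpose is to prove the full theorem of [10] with neither approximation. We borrow two classical ideas. One is to combine the quantile transform with the representations of Rényi and Karamata, as Boucheron and Thomas [4, Proposition 2.2] do for the Hill estimator and as is done in the consistency proof of [10]. The other is to work with the conditional law averaged over the window; see Falk et al. [8] and Portier [14]. The simplification comes from building the order statistics for all sample sizes from one exponential sequence, and from keeping the bias in integral form. Its limit can then be taken path by path.

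Section 2 recalls the estimator, Section 3 states the results, and Section 4 compares the two proofs. The proofs are in the Appendix.

## 2 Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is a metric space. Write $F(\cdot|x')$ for the conditional distribution function of $Y$ given $X=x'$, and
$$q(\alpha|x')=\inf\{y: F(y|x')\ge 1-\alpha\},\qquad 0<\alpha<1.$$
A point $x\in\mathcal E$ is fixed throughout and dropped from the notation, so that $q=q(\cdot|x)$ and $\gamma=\gamma(x)$. The class of functions regularly varying at infinity with index $b$ is denoted by $\mathcal{RV}_b$. The model is:

**(M1)** The function $z\mapsto q(1/z)$ belongs to $\mathcal{RV}_\gamma$, with $\gamma>0$.

Let $B$ be the closed ball with centre $x$ and nonrandom radius $h=h(n)\to0$, and set
$$M=\sum_{i=1}^n\mathbb I\{X_i\in B\},\qquad m=n\,\mathbb P(X\in B).$$
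The empirical counterpart $\widehat q_n(\alpha)$ of $q(\alpha)$ is computed from the $M$ responses whose covariates lie in $B$. It is the $(\lfloor M\alpha\rfloor+1)$th largest of them. Given a function $u:(0,\infty)\to(0,1)$, the estimator of [10] is
$$\widehat\gamma_n=\int_0^{u(M)}\Psi(\alpha|u(M))\log\frac{\widehat q_n(\alpha)}{\widehat q_n(u(M))}\,d\alpha, \tag{1}$$
with $\widehat\gamma_n=0$ if $M=0$. The weights satisfy:

**(A1)** For each $w\in(0,1)$, the function $\Psi(\cdot|w)$ is integrable on $(0,w)$ and
$$\frac w\beta\int_0^\beta\Psi(\alpha|w)\,d\alpha=\Phi(\beta/w),\qquad 0<\beta\le w,$$
where $\Phi$ is a nonincreasing, square-integrable probability density on $(0,1)$.

The choices $\Phi=1$ and $\Phi=-\log$ give estimators of Hill and Zipf type. Under (A1), $\Phi$ is continuous on $(0,1]$, and $\psi(t)=w\Psi(wt|w)$ satisfies
$$\|\psi\|_1=\int_0^1|\psi(t)|\,dt<\infty,\qquad \int_0^s\psi(t)\,dt=s\Phi(s)\quad(0<s\le1). \tag{2}$$
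In particular, up to a null set, $\psi$ does not depend on $w$.

## 3 Asymptotic properties

### 3.1 Main results

The variation of the conditional law over the window is measured by
$$\omega(\alpha_1,\alpha_2)=\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{x'\in B}\left|\log\frac{q(\alpha|x')}{q(\alpha)}\right|.$$
Fix any $\delta>0$ and put, for $m$ large enough,
$$\omega_n=\omega\big(m^{-1-\delta},\,2u(m)\big),\qquad v=m\,u(m).$$
We begin with consistency, which is a by-product of the argument.

**Theorem 1.** *Suppose that (M1) and (A1) hold, that $m\to\infty$, and that $u\in\mathcal{RV}_{-a}$ with $0<a<1$. If $\omega_n\to0$, then $\widehat\gamma_n\to\gamma$ in probability.*

Under (M1), Karamata's representation [2, Theorem 1.3.1] reads
$$\log q(\alpha)=\log c(1/\alpha)-\gamma\log\alpha+D(\alpha),\qquad D(\alpha)=\int_\alpha^1\Delta(1/s)\,\frac{ds}{s}, \tag{3}$$
where $c(z)\to c_\infty\in(0,\infty)$ and $\Delta(z)\to0$ as $z\to\infty$. The second-order condition of [10] is:

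**(M2)** Condition (M1) holds, $c$ is constant, $\Delta$ has constant sign near infinity, and $|\Delta|\in\mathcal{RV}_\rho$ with $\rho<0$.

**Theorem 2.** *Suppose that (M2) and (A1) hold, that $m\to\infty$, that $u\in\mathcal{RV}_{-a}$ with $0<a<1$, and that*
$$\sqrt{z\,u(z)}\;\Delta(1/u(z))\to\lambda\in\mathbb R\quad\text{as }z\to\infty. \tag{4}$$
*If $\sqrt v\,\omega_n\to0$, then*
$$\sqrt v\,(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N\big(\lambda\,\mathcal{AB},\ \gamma^2\mathcal{AV}\big),$$
*where*
$$\mathcal{AB}=\int_0^1\Phi(s)s^{-\rho}\,ds,\qquad \mathcal{AV}=\int_0^1\Phi^2(s)\,ds.$$

### 3.2 Discussion of the hypotheses

These statements contain Theorems 1 and 2 of [10]. The hypotheses are weaker in three respects.

First, the oscillation conditions of [10] bear on $\omega(m^{-1-\delta},1-m^{-1-\delta})$. Since $u(m)\to0$, this quantity is eventually at least $\omega_n$, which involves only the upper tail.

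Second, the conditional quantile functions in [10] are continuous and decreasing. We keep only the consequence that the nonnegative response is almost surely positive.

Third, Theorem 2 of [10] has a further assumption, called (A2). It asks that $\Phi^{2+\kappa}$ be integrable for some $\kappa>0$, and that the rescaled increments of $s\Phi(s)$ be dominated by a suitable integrable function. We use neither part. For example, let $\Phi(s)$ be the density proportional to $s^{-1/2}/\log(e^2/s)$, let $\psi$ be the derivative of the increasing function $s\Phi(s)$, and let $\Psi(\alpha|w)=\psi(\alpha/w)/w$. Then (A1) holds, but $\Phi^{2+\kappa}$ is integrable for no $\kappa>0$.

## 4 Concluding remarks

In [10], the log-spacings are expanded by means of [1, Theorem 2.1], and five sums are then analysed. Here that theorem and three of the sums are replaced by one application of dominated convergence (Lemma 3). The other two sums need only the comparison of a monotone sum with an integral (Lemma 2). Averaging the conditional law over the window makes a comparison of the order statistics of two samples unnecessary (Lemma 1). Finally, the local sample size is independent of the exponential variables, so the deconditioning lemma of [10] reduces to a single identity.

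As in [10], the results are pointwise in $x$. The argument uses both the independence of the data and the equal treatment of all covariates in the window.

## Appendix

### A.1 Auxiliary results and their proofs

Besides (3) and standard probability theory, we use two classical facts.

* **Rényi's representation** [15]. If $E_1,\dots,E_p$ are independent standard exponential variables, then $\big(\exp(-\sum_{j=i}^pE_j/j)\big)_{1\le i\le p}$ is distributed as the increasing order statistics of $p$ independent standard uniform variables.
* **Uniform convergence and Potter's bound** [2, Theorems 1.5.2 and 1.5.6]. If $G\in\mathcal{RV}_b$, then $G(rz)/G(z)\to r^b$ as $z\to\infty$, locally uniformly in $r>0$. For each $\varepsilon>0$, this ratio is at most $2\max(r^{b-\varepsilon},r^{b+\varepsilon})$ whenever $z$ and $rz$ are large enough.

Throughout the Appendix, (A1) holds and $u\in\mathcal{RV}_{-a}$ with $0<a<1$. For integers $p\geq1$, write $u_p=u(p)$ and $k_p=pu_p$, so that $u_p\to0$ and $k_p\to\infty$.

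Take a single sequence $(E_j)_{j\ge1}$ of independent standard exponential variables, independent of the data. With $R_i=\sum_{j<i}E_j/j-\log i$, define
$$V_{i,p}=\exp\Big(-\sum_{j=i}^p\frac{E_j}{j}\Big)=\frac{i}{p+1}\,e^{R_i-R_{p+1}},\qquad Q_p(t)=V_{\lfloor k_pt\rfloor+1,\,p},$$
for $1\le i\le p$ and $0\le t\le1$. The series $\sum_j(E_j-1)/j$ has independent centred terms with summable variances, so it converges almost surely. Hence $R_i$ has an almost surely finite limit $R_\infty$. On that event, as $p\to\infty$,
$$p\,Q_p(0)\to e^{-R_\infty}>0\qquad\text{and}\qquad Q_p(t)/u_p\to t\quad\text{for every }t\in(0,1]. \tag{5}$$

For $f:(0,1)\to\mathbb R$, set
$$T_p(f)=\int_0^1\psi(t)\,\big[f(Q_p(t))-f(Q_p(1))\big]\,dt, \tag{6}$$
with the conventions $T_0=0$ and $k_0=0$. The map $T_p$ is linear, vanishes on constants, and satisfies
$$|T_p(f)|\le2\|\psi\|_1\sup_{[Q_p(0),\,Q_p(1)]}|f|. \tag{7}$$
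The bracket in (6) is the sum of $f(V_{i,p})-f(V_{i+1,p})$ over the integers $i$ with $k_pt<i\le k_p$. By (2), therefore,
$$T_p(f)=\sum_{i=1}^{\lfloor k_p\rfloor}\frac{i}{k_p}\,\Phi\Big(\frac i{k_p}\Big)\big[f(V_{i,p})-f(V_{i+1,p})\big]. \tag{8}$$

The first lemma removes the covariate.

**Lemma 1.** *If $m\to\infty$, then $M\to\infty$ and $k_M/v\to1$ in probability. Moreover,*
$$\widehat\gamma_n\overset d=T_M(\log q)+r_n,\qquad\text{where}\quad\mathbb P\big(|r_n|\le2\|\psi\|_1\,\omega_n\big)\to1.$$

**Proof of Lemma 1.** The variable $M$ has mean $m$ and variance at most $m$, so $M/m\to1$ in probability. Uniform convergence gives $u(M)/u(m)\to1$ in probability, and the first assertion follows. By (5), we also have $mQ_M(0)\to e^{-R_\infty}$ and $Q_M(1)/u(m)\to1$ in probability. Thus, with probability tending to 1,
$$[Q_M(0),Q_M(1)]\subset J_n:=[m^{-1-\delta},2u(m)]. \tag{9}$$

Let $F_B(y)=\mathbb P(Y\le y\,|\,X\in B)$ and $q_B(\alpha)=\inf\{y:F_B(y)\ge1-\alpha\}$. Given the set of indices $i$ with $X_i\in B$, the corresponding responses are independent with distribution function $F_B$. Given $M=p\geq 1$, their decreasing rearrangement is therefore distributed as $(q_B(V_{i,p}))_{1\le i\le p}$, by the quantile transform and Rényi's representation. Substituting $\alpha=u_pt$ in (1), and using the independence of $M$ and $(E_j)$, we obtain
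$$\widehat\gamma_n\overset d=T_M(\log q_B).$$

Put $r_n=T_M(\log q_B-\log q)$. By (7) and (9), it remains to show that $|\log q_B-\log q|\le\omega_n$ on $J_n$, and we may assume $\omega_n<\infty$. For $\alpha\in J_n$ and every $x'\in B$, the definition of $\omega_n$ gives
$$F(y|x')\ge1-\alpha\ \text{ if }y\ge e^{\omega_n}q(\alpha),\qquad F(y|x')<1-\alpha\ \text{ if }y<e^{-\omega_n}q(\alpha).$$
Both inequalities pass to the average $F_B(y)=\mathbb E[F(y|X)\,|\,X\in B]$. Hence $e^{-\omega_n}q(\alpha)\le q_B(\alpha)\le e^{\omega_n}q(\alpha)$. ∎

The second lemma treats the exact Pareto part of (3).

**Lemma 2.** *Let $W_p=T_p(-\log)$. Then $\sqrt{k_p}\,(W_p-1)\xrightarrow{d}\mathcal N(0,\mathcal{AV})$ as $p\to\infty$.*

**Proof of Lemma 2.** Take $p$ so large that $k=k_p\ge1$, and let $a_i=k^{-1/2}\Phi(i/k)$ for $1\le i\le\lfloor k\rfloor$. Since $i\log(V_{i+1,p}/V_{i,p})=E_i$, equation (8) gives
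$$\sqrt k\,(W_p-1)=\sum_i a_i(E_i-1)-\Big(\sqrt k-\sum_i a_i\Big). \tag{10}$$
As $\Phi$ is nonnegative and nonincreasing,
$$\int_{1/k}^1\Phi^r\le\frac1k\sum_i\Phi^r(i/k)\le\int_0^1\Phi^r,\qquad r=1,2.$$
Let $\varepsilon_p=\int_0^{1/k}\Phi^2$, which tends to 0. The case $r=1$ and the Cauchy–Schwarz inequality yield
$$0\le\sqrt k-\sum_ia_i\le\sqrt k\int_0^{1/k}\Phi\le\sqrt{\varepsilon_p}.$$
The case $r=2$ yields $\sum_ia_i^2\to\mathcal{AV}>0$. Finally, $a_i^2\le a_1^2\le\varepsilon_p$, so that $\sum_ia_i^3\le\sqrt{\varepsilon_p}\,\mathcal{AV}\to0$. Lyapunov's central limit theorem applies to the first sum in (10), and the result follows. ∎

The last lemma identifies the bias.

**Lemma 3.** *Under (M2) and (4), $\sqrt{k_p}\,T_p(D)\to\lambda\,\mathcal{AB}$ almost surely as $p\to\infty$.*

**Proof of Lemma 3.** Let
$$g_p(s)=\frac{\sqrt{k_p}}{s}\,\Delta\Big(\frac1{u_ps}\Big),\qquad 0<s<2.$$
By (M2) and (4), $g_p(s)\to\lambda s^{-\rho-1}$. By (4) and Potter's bound with $\varepsilon=|\rho|/2$, there is a constant $C$ such that $|g_p(s)|\le Cs^{|\rho|/2-1}$ on $(0,2)$ for all large $p$.

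Fix an outcome for which (5) holds. For large $p$ we have $Q_p(1)<2u_p$, so (6) and the definition of $D$ give
$$\sqrt{k_p}\,T_p(D)=\int_0^1\!\!\int_0^2\psi(t)\,g_p(s)\,\mathbb I\Big\{\frac{Q_p(t)}{u_p}<s<\frac{Q_p(1)}{u_p}\Big\}\,ds\,dt.$$
The integrand is dominated by the integrable function $C|\psi(t)|s^{|\rho|/2-1}$. By (5), the indicator tends to $\mathbb I\{t<s<1\}$ whenever $s\notin\{t,1\}$. Dominated convergence, Fubini's theorem and (2) show that the limit is
$$\lambda\int_0^1s^{-\rho-1}\int_0^s\psi(t)\,dt\,ds=\lambda\int_0^1\Phi(s)s^{-\rho}\,ds.\qquad∎$$

### A.2 Proofs of the main results

If $Z_p$ is a function of $(E_j)$ for each $p$, and $m\to\infty$, then
$$Z_p\xrightarrow{d}Z\ \text{ as }p\to\infty\quad\Longrightarrow\quad Z_M\xrightarrow{d}Z\ \text{ as }n\to\infty. \tag{11}$$
Indeed, for bounded continuous $\varphi$, independence gives $\mathbb E\varphi(Z_M)=\sum_p\mathbb P(M=p)\,\mathbb E\varphi(Z_p)$, and $M\to\infty$ in probability.

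**Proof of Theorem 1.** By (3),
$$T_p(\log q)=\gamma W_p+T_p(D)+T_p\big(\log[c(1/\cdot)/c_\infty]\big).$$
Lemma 2 gives $W_p\to1$ in probability, and (5) gives $Q_p(1)\to0$ almost surely. The last term thus tends to 0 by (7). Since the coefficients in (8) are nonnegative,
$$|T_p(D)|\le W_p\sup_{0<s\le Q_p(1)}|\Delta(1/s)|\to0$$
in probability. Hence $T_p(\log q)\to\gamma$ in probability, and (11) and Lemma 1 complete the proof. ∎

**Proof of Theorem 2.** Since $c$ is constant, (3) gives the exact identity
$$\sqrt{k_p}\,\big(T_p(\log q)-\gamma\big)=\gamma\sqrt{k_p}\,(W_p-1)+\sqrt{k_p}\,T_p(D).$$
By Lemmas 2 and 3, this converges in distribution to $\mathcal N(\lambda\,\mathcal{AB},\gamma^2\mathcal{AV})$. By (11), the same holds with $M$ in place of $p$. Lemma 1 gives $k_M/v\to1$ and, because $\sqrt v\,\omega_n\to0$, also $\sqrt v\,r_n\to0$, both in probability. Slutsky's lemma now yields
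$$\sqrt v\,(\widehat\gamma_n-\gamma)\overset d=\sqrt v\,\big(T_M(\log q)-\gamma\big)+\sqrt v\,r_n\xrightarrow{d}\mathcal N\big(\lambda\,\mathcal{AB},\gamma^2\mathcal{AV}\big).\qquad∎$$

## References

[1] Beirlant, J., Dierckx, G., Guillou, A., Stărică, C. (2002). On exponential representations of log-spacings of extreme order statistics. *Extremes* 5, 157–180.

[2] Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

[3] Bobbia, B., Dombry, C., Varron, D. (2019). The coupling method in extreme value theory. arXiv:1912.03155.

[4] Boucheron, S., Thomas, M. (2015). Tail index estimation, concentration and adaptivity. arXiv:1503.05077.

[5] Csörgő, S., Deheuvels, P., Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13, 1050–1077.

[6] Daouia, A., Gardes, L., Girard, S., Lekina, A. (2011). Kernel estimators of extreme level curves. *Test* 20, 311–333.

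[7] Drees, H. (1998). On smooth statistical tail functionals. *Scand. J. Statist.* 25, 187–210.

[8] Falk, M., Hüsler, J., Reiss, R.-D. (2004). *Laws of Small Numbers: Extremes and Rare Events*, 2nd ed. Birkhäuser.

[9] Gardes, L., Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.* 99, 2368–2388.

[10] Gardes, L., Stupfler, G. Estimating the conditional tail index with an integrated conditional log-quantile estimator in the random covariate case. Preprint. (The copy consulted omits the title and authors, which are given from memory.)

[11] Gardes, L., Stupfler, G. (2019). An integrated functional Weissman estimator for conditional extreme quantiles. *REVSTAT* 17, 109–144.

[12] de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[13] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

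[14] Portier, F. (2021). Nearest neighbor process: weak convergence and non-asymptotic bound. arXiv:2110.15083.

[15] Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 191–231.

[16] Stupfler, G. (2013). A moment estimator for the conditional extreme-value index. *Electron. J. Statist.* 7, 2298–2343.
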